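# The exact price of high-dimensional covariates for the baseline hazard function in the Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic minimax risk for the baseline function of a Cox model with $n$ individuals and $p$ covariates, of which $s$ are active. No eigenvalue condition is placed on the design, and censoring may depend on the covariates. High dimension turns out to act exactly as an unobserved frailty carrying at most $\rho_n=s\log(p)/n$ nats of information about the outcome. Let $\omega(\rho)$ be the largest radius of a set of baseline functions that a frailty with information at most $\rho$ leaves unidentified. We prove non-asymptotic upper and lower bounds which show that, if $\rho_n\to\rho$ and $\log p\gg(\log n)^2$, the minimax risk converges to $\omega(\rho)^2$ for all but countably many $\rho$. The proofs apply to general sparse index models. We also obtain explicit formulas for weak signals, Gaussian covariates and Weibull baselines.

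## 1 Introduction

In the model of Cox (1972), an individual with covariates $Z\in\mathbb R^p$ has hazard rate
$$\lambda_0(t,Z)=\alpha_0(t)\exp(\beta_0^TZ).\tag{1}$$
Relative risks depend only on $\beta_0$, but any statement about absolute risk also requires the baseline function $\alpha_0$. For fixed $p$ the theory is classical (Andersen et al., 1993).

When $p$ is large and $\beta_0$ is $s$-sparse, $\beta_0$ can be estimated by the Lasso (Tibshirani, 1997; Huang et al., 2013). Guilloux, Lemler and Taupin (2016a) insert this estimator into a least-squares criterion for $\alpha_0$. They prove an oracle inequality with a remainder $C(s)\log(np)/n$, which they interpret as the cost of the dimension; see also Guilloux et al. (2016b). They give no lower bound for this cost, and they leave aside the ultra-high-dimensional regime, where it does not vanish. Fang, Ning and Liu (2017) debias the cumulative baseline function in the much smaller range $s\log p=o(\sqrt n)$.

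More is known for linear regression. Verzelen (2012) finds the order of several minimax risks in ultra-high dimension. A term $s\log(p)/n$ appears, up to constants, in lower bounds for functionals (Cai and Guo, 2017; Xie and Huang, 2026). The result closest to ours is that of Reeves, Xu and Zadik (2019). For Gaussian design and binary $\beta_0$, they find the exact threshold below which the signal cannot be told from additional noise. We know of no earlier characterization of the exact minimax risk for the low-dimensional component of a general sparse model.

Our starting point is that an effect which cannot be located among the $p$ covariates acts as a frailty. A frailty distorts the hazard, because frail individuals fail first (Vaupel, Manton and Stallard, 1979). Locating $s$ covariates takes about $s\log p$ nats, that is,
$$\rho_n=\frac{s\log p}{n}$$
per individual. We show that this accounting is exact: every frailty with less information than $\rho_n$ can be hidden among the covariates, and nothing else limits estimation.

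Our contributions are the following.

1. The minimax risk of $\alpha_0$, or of any Lipschitz functional of it, converges to the squared radius $\omega(\rho)^2$ of an identification problem for a single individual (Theorem 4.3).
2. This follows from non-asymptotic upper and lower bounds in terms of one modulus (Theorems 4.1 and 4.2). The modulus is an analogue, for sparse models, of that of Donoho and Liu (1991).
3. For weak signals we compute the leading constant in the regime where the risk tends to zero. For Gaussian covariates the same limit theorem holds with log-normal frailties. For a Weibull baseline, the shape can be determined up to a factor $p^{\pm s/(2n)}$ and no better (Section 5).

Our estimators serve to identify the statistical limit. They use the value of $s$ and are not computationally efficient.

The lower bound relies on soft covering (Wyner, 1975; Han and Verdú, 1993; Hayashi, 2006) and on superposition codes (Joseph and Barron, 2012). The upper bound combines estimation by tests (Le Cam, 1973; Birgé, 2006) with a change of measure used for strong converses (Tyagi and Watanabe, 2020). It also uses the standard information-theoretic reduction to one coordinate (see Cuff, 2013). A related coding problem is studied by Weinberger and Merhav (2017).

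Section 2 defines the model and the modulus, and Section 3 the estimator. Section 4 states the main theorems and Section 5 their applications. Section 6 proves the main theorems, and Appendix A proves the applications.

## 2 Notations and preliminaries

We write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le h$ and $h^2\le\mathrm{KL}$. The conditional mutual information is
$$I(U;O\mid V)=\mathbb E\,\mathrm{KL}\big(\mathcal L(O\mid V,U)\,\|\,\mathcal L(O\mid V)\big).$$
For a finite subset $B$ of a Hilbert space, $\operatorname{rad}(B)$ is the radius of the smallest ball containing $B$. The centre of this ball is called the centre of $B$. We put $\Lambda(t)=\int_0^t\alpha$.

### 2.1 Framework with counting processes

Fix $\tau>0$ and a maximal number of events $\bar N\in\{1,2,\dots,\infty\}$. Given $Z$, let $N^*$ be a Poisson process with intensity (1), and let $C^*\in[0,\tau]$ be an independent censoring time with law $G_Z$. We observe
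$$Y(t)=\mathbb 1\{t\le C^*,\ N^*(t-)<\bar N\},\qquad N(t)=\int_0^tY\,dN^*.$$
Right-censored survival data correspond to $\bar N=1$.

The outcome $O$ consists of the end of follow-up $X$ and the observed event times. It lies in the Polish space $\mathcal O=\bigsqcup_{r\ge0}[0,\tau]^{r+1}$. Let $K_{\alpha,u,G}$ be its law when the intensity is $\alpha(t)e^u$ and the censoring law is $G$. This law is linear in $G$. The data are $n\ge3$ independent copies $(Z_i,O_i)$.

### 2.2 Assumptions

**Assumption 2.1.**

- (i) $\alpha_0\in\mathcal A$, a compact subset of $\mathbb L^2([0,\tau])$ whose elements take values in $[\alpha_-,\alpha_+]$, with $0<\alpha_-<\alpha_+$.
- (ii) $\beta_0$ has at most $s$ nonzero coordinates, $1\le s\le n\wedge p$, and $|\beta_0^TZ|\le R$ almost surely.
- (iii) $\mathbb EZ=0$.
- (iv) $G_Z\in\mathcal G=\{G:G(\{\tau\})\ge\pi_0\}$, where $\pi_0\in(0,1]$.

A normalization such as (iii) is needed, since a constant covariate could otherwise absorb the level of $\alpha_0$. The set $\mathcal G$ is convex and weakly compact.

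Let $\mathcal P$ be the set of laws of $(Z,O)$ satisfying Assumption 2.1. Let $\Psi$ be a 1-Lipschitz map from $\mathcal A$ to a Hilbert space. Examples are $\alpha$ itself and, after rescaling, $\Lambda(t)$ or the survival function. We study
$$\mathcal R_n=\inf_{\hat\Psi}\sup_{\mathcal P}\mathbb E\|\hat\Psi-\Psi(\alpha_0)\|^2 .$$
Randomized estimators are allowed; by convexity this does not change $\mathcal R_n$. Unless stated otherwise, constants depend only on $\tau,\alpha_\pm,\pi_0$ and an upper bound for $R$.

### 2.3 Frailty models with an information budget

In the next definition, $V$ is an observed stratum and $e^U$ is an unobserved frailty.

**Definition 2.2.** A tuple $(\alpha_1,\dots,\alpha_k)\in\mathcal A^k$ is *$(\rho,\varepsilon)$-confusable* if there are random triples $(V_l,U_l,O_l)$, $l\le k$, with $V_l$ in a Polish space and $|U_l|\le R$, such that:

- (a) the law of $(V_l,O_l)$ does not depend on $l$;
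- (b) $\mathbb EU_l=0$ and, for some measurable $G_l=G_l(V_l,U_l)\in\mathcal G$,
$$\mathbb E\,h^2\big(\mathcal L(O_l\mid V_l,U_l),K_{\alpha_l,U_l,G_l}\big)\le\varepsilon^2;$$
- (c) $I(U_l;O_l\mid V_l)\le\rho$.

The *modulus* $\omega(\rho,\varepsilon)$ is the supremum of $\operatorname{rad}\{\Psi(\alpha_1),\dots,\Psi(\alpha_k)\}$ over all $k$ and all such tuples. We write $\omega(\rho)=\omega(\rho,0)$.

For $\varepsilon=0$, the $\alpha_l$ are the baselines of frailty models that produce the same observable law, each using at most $\rho$ nats of hidden information. The modulus is nondecreasing in both arguments and does not involve $n$, $p$ or $s$.

## 3 Estimation procedure

### 3.1 Preliminary step: the possible risk scores

We do not estimate $\beta_0$. Instead we list all possible score vectors. Let $[x]$ be $x$ rounded down to a multiple of $R/n$, and set
$$\mathcal W=\big\{([\beta^TZ_i])_{i\le n}:\ \beta\text{ is $s$-sparse},\ \max_i|\beta^TZ_i|\le R\big\}.$$
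For a given support, such a vector is determined by the indicators of $2n^2$ half-spaces of $\mathbb R^s$. By Sauer's lemma there are at most $(2n^2+1)^s$ patterns. Hence
$$\log|\mathcal W|\le n\bar\rho_n,\qquad \bar\rho_n=\frac{s\log(3n^2p)}n.\tag{2}$$
The procedure depends on the design only through $\mathcal W$. This takes finitely many values, on semi-algebraic sets of designs, so the procedure is measurable.

### 3.2 Estimation of $\alpha_0$

**Collection of models.** Cover $\mathcal A$ by finitely many balls $B_j=\{\alpha\in\mathcal A:\|\alpha-\alpha_j\|_2\le\varepsilon_j\}$, $j\in J$, with $\alpha_j\in\mathcal A$ and
$$\sum_{j\in J}e^{-n\varepsilon_j^2}\le1/n.\tag{3}$$
Let $\Theta_j$ be the compact set of $\theta=(\alpha,w,u,G_1,\dots,G_n)$ in $B_j\times\mathcal W\times[-R,R]^n\times\mathcal G^n$ such that
$$|u-w|_\infty\le R/n,\qquad\Big|\frac1n\sum_iu_i\Big|\le2R\varepsilon_j.$$
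Let $\mathcal H_j$ be the set of all mixtures of the laws $P_\theta=\bigotimes_iK_{\alpha,u_i,G_i}$, $\theta\in\Theta_j$.

**Tests.** Fix $k\ge2$. For $\mathbf j\in J^k$, put $\varepsilon_{\mathbf j}=\max_l\varepsilon_{j_l}$. A *test* is a family $(\varphi_1,\dots,\varphi_k)$ of nonnegative functions on $\mathcal O^n$ with sum one. It discards one entry of $\mathbf j$, choosing $j_l$ with probability $\varphi_l$. Call $\mathbf j$ *separable* if some test satisfies
$$\sum_{l\le k}\int\varphi_l\,dP_l\le e^{-kn\varepsilon_{\mathbf j}^2}\qquad\text{for all }P_1\in\mathcal H_{j_1},\dots,P_k\in\mathcal H_{j_k}.\tag{4}$$
Run one such test for each separable tuple. Let $\hat J$ be the set of indices that are never discarded.

**Final estimator.** Among the $j\in\hat J$, keep those with the smallest $\varepsilon_j$. The estimator $\hat\Psi$ is the centre of the corresponding points $\Psi(\alpha_j)$. If $\hat J$ is empty, take a fixed point of $\Psi(\mathcal A)$.

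**Examples.** By compactness, (3) can be met with a common radius $\varepsilon_n\to0$. Let $\mathcal A_\gamma$ consist of the functions with values in $[\alpha_-,\alpha_+]$ and Hölder seminorm of order $\gamma$ at most $H$, where $\gamma,H>0$. Its metric entropy is $O(\varepsilon^{-1/\gamma})$, so there we can take $\varepsilon_n\asymp n^{-\gamma/(2\gamma+1)}$.

For adaptation, take at most $n$ linear spaces $S_m$ of dimensions $D_m\ge1$. For $r=2^in^{-1/2}$, the set $\{\alpha\in\mathcal A:\operatorname{dist}(\alpha,S_m)\le r\}$ is covered by $n^{CD_m}$ balls of radius $4r$. Finitely many $i\ge0$ suffice. Adding $C'D_m\log(n)/n$ to the squared radii ensures (3) and gives
$$\min_{j:\,\alpha_0\in B_j}\varepsilon_j^2\le C\min_m\Big\{\operatorname{dist}^2(\alpha_0,S_m)+\frac{D_m\log n}n\Big\}.\tag{5}$$

## 4 Non-asymptotic inequalities and the exact minimax risk

**Theorem 4.1 (upper bound).** Let Assumption 2.1 hold and let $\alpha_0\in B_j$. With probability at least $1-3n^{-2}$,
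$$\|\hat\Psi-\Psi(\alpha_0)\|\le c_k\,\omega\big(\bar\rho_n,C_0\sqrt k\,\varepsilon_j\big)+\varepsilon_j .$$
Here $c_k=\sqrt{k/(k-1)}$ if all the radii are equal, and $c_k=2$ in general.

The error is always bounded, so the risk is at most the square of this bound plus $Cn^{-2}$. No relation between $n$ and $p$ is required.

**Theorem 4.2 (lower bound).** Suppose that $\delta_n:=n^{-1}+9\log n/\sqrt{\log p}<1$. Let $(\alpha_1,\dots,\alpha_k)$ be $((1-\delta_n)\rho_n,\varepsilon)$-confusable, with $k\le n$. For each $l$ there is a finite mixture of $n$-samples from laws in $\mathcal P$ with baseline $\alpha_l$, such that all these mixtures lie within total variation $\sqrt n\,\varepsilon+C/\sqrt n$ of one law. They share the same covariate distribution on $[-R,R]^p$. Moreover, for every $\varepsilon\ge0$,
$$\mathcal R_n\ge\Big(1-4\sqrt n\,\varepsilon-\frac C{\sqrt n}\Big)\,\omega\big((1-\delta_n)\rho_n,\varepsilon\big)^2 .$$

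**Theorem 4.3 (exact minimax risk).** Fix $\mathcal A,\Psi,R,\pi_0$ and $\bar N$. Suppose that $\log p/(\log n)^2\to\infty$ and $\rho_n\to\rho\in(0,\infty]$. Then
$$\omega(\rho-)^2\le\liminf\mathcal R_n\le\limsup\mathcal R_n\le\omega(\rho)^2.\tag{6}$$
Since $\omega$ is monotone, $\mathcal R_n\to\omega(\rho)^2$ for all but countably many $\rho$.

At such $\rho$, a feature of the baseline can be estimated uniformly consistently if and only if it is identifiable in the frailty model with budget $\rho$.

For example, let $\bar N\ge2$. Given that $X=\tau$ and exactly one event occurred, its time has density $\alpha/\Lambda(\tau)$ whatever the frailty, as in Wang, Qin and Chiang (2001). So $\omega$ vanishes identically for this normalized baseline. Section 5 shows that the situation is different for survival data.

**Remark 4.4 (other models).** Theorems 4.1 to 4.3 use the Cox structure only through Proposition 6.1 and linearity in $G$. They therefore hold, with the same proofs, for any model $O\mid Z\sim K_{\alpha_0,\beta_0^TZ}$ on a Polish space under Assumption 2.1(ii)–(iii). It suffices that $\mathcal A$ be compact in a normed space and that $(\alpha,u)\mapsto K_{\alpha,u}$ be Lipschitz for $h$. Examples are the noise level in linear regression, and an unknown Lipschitz link, bounded away from 0 and 1, in binary regression.

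## 5 Applications

### 5.1 A small information budget

**Theorem 5.1.** Let $\Psi(\alpha)=\alpha$.

(i) For all $\rho$ and $\varepsilon$, $\omega(\rho,\varepsilon)\le C(\rho+\varepsilon)$.

(ii) If $\bar N=1$ and $\mathcal A=\mathcal A_\gamma$, then $\omega(\rho)\ge c\min(\rho,1)$, where $c>0$ may also depend on $R,\gamma,H$.

(iii) Suppose in addition that $\pi_0=1$, $R=R_n\to0$, $\log p\gg(\log n)^2$ and $n^{-\gamma/(2\gamma+1)}\ll\rho_n\ll R_n^2$. Then
$$\mathcal R_n\sim c_*^2\Big(\frac{s\log p}n\Big)^2,\qquad c_*=\max_{\alpha\in\mathcal A_\gamma}\frac{\|\alpha\,(\Lambda-\frac12)\|_2}{1-e^{-\Lambda(\tau)}} .$$

Part (i), Theorem 4.1 with $k=2$, and (5) give
$$\mathbb E\|\hat\alpha-\alpha_0\|_2^2\le C\min_m\Big\{\operatorname{dist}^2(\alpha_0,S_m)+\frac{D_m\log n}n\Big\}+C\Big(\frac{s\log(np)}n\Big)^2 .$$
Compared with Guilloux et al. (2016a), the factor $\log(np)/n$ is squared and no compatibility condition is needed. The variance term has an extra logarithm, which disappears over $\mathcal A_\gamma$ when $\gamma$ is known.

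### 5.2 Gaussian covariates

The design in Theorem 4.2 is chosen to be least favourable. The principle also holds for the standard Gaussian design, which restricts the frailty to be log-normal. Define $\omega_G(\rho)$ as $\omega(\rho)$, but with $V_l$ constant and $U_l\sim\mathcal N(0,\sigma_l^2)$, $\sigma_l\le R$.

**Theorem 5.2.** Let $\bar N=1$, $\pi_0=1$ and $Z\sim\mathcal N(0,I_p)$. Replace the condition $|\beta_0^TZ|\le R$ by $|\beta_0|_2\le R$. If $\log p/\log n\to\infty$ and $\rho_n\to\rho\in(0,\infty)$, then (6) holds with $\omega_G$ in place of $\omega$.

Here the confusable sets have one parameter. For a marginal survival function $S$, they consist of the baselines in $\mathcal A$ solving $\mathbb E\exp(-\Lambda(t)e^U)=S(t)$, with $U\sim\mathcal N(0,\sigma^2)$ and $I(U;O)\le\rho$.

### 5.3 Weibull baselines

For uncensored Weibull times the price has a closed form, whether or not $\rho_n$ tends to zero.

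**Theorem 5.3.** Let $\bar N=1$ and $\tau=\infty$, without censoring. Let $\alpha_0(t)=ab^at^{a-1}$, with $b>0$ and $|\log a|\le A$ unknown. Assume only that $\beta_0$ is $s$-sparse; the law of $Z$ is arbitrary. If $\rho_n\le A$ and $\rho_n\log p/\log n\to\infty$, then
$$\inf_{\hat a}\sup\ \mathbb E(\log\hat a-\log a)^2\sim\Big(\frac{s\log p}{2n}\Big)^2 .$$
The lower bound is attained with independent and identically distributed covariates.

## 6 Proofs

### 6.1 Technical results

These results are proved in Subsection 6.3.

**Proposition 6.1.** The map $(\alpha,u,G)\mapsto K_{\alpha,u,G}$ is weakly continuous on $\mathcal A\times[-R,R]\times\mathcal G$. For a constant $\kappa$,
$$h(K_{\alpha,u,G},K_{\alpha',u',G})\le\kappa(\|\alpha-\alpha'\|_2+|u-u'|).$$

**Lemma 6.2.** Let $B$ be a finite subset of a Hilbert space. Its centre lies in its convex hull, and $\operatorname{rad}(B)^2$ is the largest variance of a probability measure on $B$. Some $k$-tuple from $B$ has squared radius at least $(1-1/k)\operatorname{rad}(B)^2$.

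**Lemma 6.3.** Let $V$, $U\in[-R,R]$ and $(\alpha',U',G')\in\mathcal A\times[-R,R]\times\mathcal G$ be $\mathcal F$-measurable, and let $\alpha\in\mathcal A$. Suppose that $\mathbb Eh^2(\mathcal L(O\mid\mathcal F),K_{\alpha',U',G'})\le\varepsilon^2$ and that $\|\alpha'-\alpha\|_2+|U'-U|\le\eta$ almost surely. Then $G=\mathbb E[G'\mid V,U]$ belongs to $\mathcal G$, and
$$\mathbb Eh^2\big(\mathcal L(O\mid V,U),K_{\alpha,U,G}\big)\le(\varepsilon+\kappa\eta)^2 .$$

The next proposition is the key to the upper bound. It extracts a frailty model from any design on which testing fails.

**Proposition 6.4.** For every design, if $\mathbf j$ is not separable, then $(\alpha_{j_1},\dots,\alpha_{j_k})$ is $(\bar\rho_n,C_0\sqrt k\,\varepsilon_{\mathbf j})$-confusable, with $C_0=1+\kappa(1+7R)$.

For the lower bounds, consider a triple $(V,U,O)$ with $U=\xi_1+\dots+\xi_s$, where $O$ is independent of $\xi$ given $(V,U)$. We allow two cases:

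- **(A)** $V=(V',\Gamma)$, where $\Gamma$ is uniform on $\{1,\dots,s\}$ and independent of $(V',U,O)$, and $\xi_g=U\,\mathbb 1\{\Gamma=g\}$;
- **(B)** $V$ is constant and the $\xi_g$ are i.i.d.

Given $V$, let $Z_{g,m}$, for $g\le s$ and $m\le q$, be independent with laws $\mathcal L(\xi_g\mid V)$. For $\mathbf m\in\{1,\dots,q\}^s$, let $P_{\mathbf m}$ be the law of $(V,Z,O)$ when $O$ is drawn from $\mathcal L(O\mid V,U=\sum_gZ_{g,m_g})$. Let $Q$ be its law when $O$ is drawn from $\mathcal L(O\mid V)$.

**Proposition 6.5.** Suppose that $\mathcal L(O\mid V,U)$ has a density with respect to $\mathcal L(O\mid V)$, and let $L$ be its value at $(V,U,O)$. In both cases, for $\nu\in(0,1]$,
$$\mathrm{KL}\Big(q^{-s}\sum_{\mathbf m}P_{\mathbf m}^{\otimes n}\,\Big\|\,Q^{\otimes n}\Big)\le\frac s\nu\,q^{-\nu}\exp\Big\{\frac ns(\mathbb EL^\nu-1)\Big\}.$$

**Proposition 6.6.** If $\rho_r\to\rho\in[0,\infty]$ and $\varepsilon_r\to0$, then $\limsup_r\omega(\rho_r,\varepsilon_r)\le\omega(\rho)$.

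### 6.2 Proofs of the main theorems

#### Proof of Theorem 4.1

Put $u_i=\beta_0^TZ_i$. By Hoeffding's inequality and (3), $|n^{-1}\sum_iu_i|\le2R\varepsilon_j$ outside an event of probability at most $2e^{-2n\varepsilon_j^2}\le2n^{-2}$. When this holds, the law of the outcomes given the design belongs to $\mathcal H_j$. By (4) and (3), the probability that $j$ is then discarded is at most
$$\sum_{\mathbf j\in J^k}\prod_le^{-n\varepsilon_{j_l}^2}\le n^{-2}.$$

Suppose that $j\in\hat J$. Every separable tuple has lost an entry, so Proposition 6.4 applies to every tuple in $\hat J^k$.

If the radii are equal, Lemma 6.2 bounds the radius of $\{\Psi(\alpha_i):i\in\hat J\}$ by $c_k\,\omega(\bar\rho_n,C_0\sqrt k\,\varepsilon_j)$. This also bounds $\|\hat\Psi-\Psi(\alpha_j)\|$.

In general, every retained index $i$ has $\varepsilon_i\le\varepsilon_j$. The tuple $(i,j,\dots,j)$ gives $\|\Psi(\alpha_i)-\Psi(\alpha_j)\|\le2\omega(\bar\rho_n,C_0\sqrt k\,\varepsilon_j)$, and $\hat\Psi$ is a convex combination of these $\Psi(\alpha_i)$.

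In both cases we conclude with $\|\Psi(\alpha_j)-\Psi(\alpha_0)\|\le\varepsilon_j$. ∎

#### Proof of Theorem 4.2

Write $\delta=\delta_n$ and $\nu=\delta/(10\log n)\le1/10$.

*Step 1: rounding.* Round each $U_l$ at random, without bias, to an adjacent multiple of $R/n$. This preserves (a) and the centring, and it preserves (c) by data processing. By Lemma 6.3, (b) holds with $\varepsilon'=\varepsilon+\kappa R/n$. Now $U_l$ takes at most $3n$ values.

*Step 2: a moment bound.* Fix $l$ and drop it from the notation. Bayes' formula gives $L\le1/\mathbb P(U=u\mid V)$ on $\{U=u\}$, so $\mathbb EL\le3n$. Let $\mathbb E_\otimes$ refer to the law under which $U$ and $O$ are independent given $V$, with the same conditional marginals. Then $\mathbb E_\otimes L^2=\mathbb EL$, and
$$\begin{aligned}\mathbb EL^\nu-1&=\mathbb E_\otimes\phi_\nu(L),&\phi_\nu(x)&=x^{1+\nu}-1-(1+\nu)(x-1),\\ I(U;O\mid V)&=\mathbb E_\otimes\phi(L),&\phi(x)&=x\log x-x+1.\end{aligned}$$
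Both functions vanish at 1 together with their first derivatives, and $\phi_\nu''=\nu(1+\nu)x^\nu\phi''$. Thus $\phi_\nu\le\nu(1+\nu)n^{4\nu}\phi\le\nu e^{\delta/2}\phi$ on $[0,n^4]$. For $x>n^4$ we have $\phi_\nu(x)\le x^{3/2}\le x^2/n^2$. Since $e^{\delta/2}(1-\delta)\le1-\delta/2$, it follows that
$$\mathbb EL^\nu-1\le\nu(1-\delta/2)\rho_n+3/n.\tag{7}$$

*Step 3: the design.* Let $q=\lfloor p/(ks)\rfloor\ge p/n^3$. Draw $V$ from the common law of the $V_l$, and draw $\Gamma$ independently and uniformly from $\{1,\dots,s\}$. Given $(V,\Gamma)$, draw independent covariates $Z_{l,g,m}$, for $l\le k$, $g\le s$ and $m\le q$. They are zero if $g\ne\Gamma$, and have law $\mathcal L(U_l\mid V_l=V)$ if $g=\Gamma$. Set any remaining covariates to zero. All covariates are centred.

Let $\beta_{l,\mathbf m}$ be the indicator vector of $\{(l,g,m_g):g\le s\}$. Then $(V,\beta_{l,\mathbf m}^TZ)$ has the law of $(V_l,U_l)$.

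Apply Proposition 6.5, case (A), for each $l$, and call the resulting laws $P_{l,\mathbf m}$. The covariates with other first indices are conditionally independent given $(V,\Gamma)$, so including them does not change the divergence. By (a), the law $Q$ is then the same for all $l$. By (7), the divergence is at most
$$\frac s\nu\,n^{3\nu}e^3p^{-\nu\delta/2}\le\frac Cn,$$
because $s/\nu\le10n^2\log n$, $n^{3\nu}\le e$ and $p^{-\nu\delta/2}\le n^{-4}$.

Now modify $P_{l,\mathbf m}$ by drawing $O$ from $K_{\alpha_l,u,G_l(V,u)}$, with $u=\beta_{l,\mathbf m}^TZ$. This moves it by at most $\varepsilon'$ for $h$. It therefore moves the $n$-sample by at most $\sqrt n\,\varepsilon'$ in total variation. After $(V,\Gamma)$ is dropped, the modified law belongs to $\mathcal P$, with $G_Z=\mathbb E[G_l\mid Z]$. Pinsker's inequality gives the first assertion.

*Step 4: the risk.* Let $r$ be the radius of the points $\Psi(\alpha_l)$, and put a prior of variance $r^2$ on them (Lemma 6.2). We may project any estimator onto their convex hull, after which its loss is at most $4r^2$. Under the common reference law its average loss is at least $r^2$. Hence
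$$\mathcal R_n\ge r^2(1-4\sqrt n\,\varepsilon-C/\sqrt n).$$
By Lemma 6.2, restricting to tuples of length $n$ loses at most a factor $1-1/n$ in $\omega^2$. ∎

#### Proof of Theorem 4.3

We have $\delta_n\to0$ and $\bar\rho_n\to\rho$. The lower bound is Theorem 4.2 with $\varepsilon=0$. For the upper bound, use a common radius $\varepsilon_n\to0$ and choose $k_n\to\infty$ with $k_n\varepsilon_n^2\to0$. Then apply Theorem 4.1 and Proposition 6.6. ∎

### 6.3 Proofs of the technical propositions and lemmas

#### Proof of Proposition 6.1

Poisson processes with intensities $\lambda$ and $\lambda'$ satisfy $h^2\le\int(\sqrt\lambda-\sqrt{\lambda'})^2$. Data processing and Assumption 2.1(i) give the inequality.

Almost surely, $N^*$ has no jump at a given $c\in[0,\tau]$. The outcome is then a continuous function of the censoring time at $c$. So $c\mapsto K_{\alpha,u,\delta_c}$ is weakly continuous, and hence so is $G\mapsto K_{\alpha,u,G}$. Joint continuity follows because the inequality is uniform in $G$. ∎

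#### Proof of Lemma 6.2

Projection onto the convex hull decreases all distances to points of $B$. By the minimax theorem,
$$\operatorname{rad}(B)^2=\min_{y\in\operatorname{conv}B}\max_\mu\int\|b-y\|^2\,\mu(db)=\max_\mu\operatorname{Var}(\mu).$$
The empirical variance of $k$ independent draws from a maximizer has mean $(1-1/k)\operatorname{rad}(B)^2$. It is at most the squared radius of the draws. ∎

#### Proof of Lemma 6.3

Proposition 6.1 and Minkowski's inequality give $\mathbb Eh^2(\mathcal L(O\mid\mathcal F),K_{\alpha,U,G'})\le(\varepsilon+\kappa\eta)^2$. Now condition on $(V,U)$. The claim follows because $h^2$ is jointly convex, $K$ is linear in $G$, and $\mathcal G$ is closed and convex. ∎

#### Proof of Proposition 6.4

Write $\varepsilon=\varepsilon_{\mathbf j}$ and $x=kn\varepsilon^2$. By (3), $\varepsilon\ge1/n$.

*Step 1: a common law for the outcomes.* By Proposition 6.1, each $\mathcal H_j$ is convex and weakly compact. For continuous tests, the left side of (4) is continuous and affine in $(P_l)$, and also in $\varphi$ for the uniform norm. Sion's (1958) minimax theorem allows us to exchange the infimum over such tests with the maximum over $(P_l)$. Since $\mathbf j$ is not separable, we obtain $P_l\in\mathcal H_{j_l}$ with
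$$\sum_l\int\varphi_l\,dP_l\ge e^{-x}$$
for all continuous tests.

This extends to all tests: approximate in $\mathbb L^1(\sum_lP_l)$ by continuous functions and project onto the simplex. Hence the measure $\min_lP_l$ has mass at least $e^{-x}$. Its normalization $Q$ satisfies $Q\le e^xP_l$ for every $l$.

*Step 2: change of measure.* Fix $l$ and write $P_l=\int P_\theta\,\Pi(d\theta)$. From now on, give $(\theta,O_1,\dots,O_n)$ the law
$$\frac{dQ}{dP_l}(o)\,\Pi(d\theta)\,P_\theta(do).$$
The outcomes then have law $Q$. The divergence of this joint law from $\Pi(d\theta)P_\theta(do)$ is at most $x$. Write $O_{<i}=(O_1,\dots,O_{i-1})$. The chain rule gives
$$\sum_i\mathbb E\,\mathrm{KL}\big(\mathcal L(O_i\mid\theta,O_{<i})\,\|\,K_{\alpha,u_i,G_i}\big)\le x.\tag{8}$$
The component $w$ of $\theta$ lies in $\mathcal W$. By the chain rule for information and (2),
$$\sum_iI(w_i;O_i\mid O_{<i})\le\sum_iI(w;O_i\mid O_{<i})=I(w;O_1,\dots,O_n)\le n\bar\rho_n.\tag{9}$$

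*Step 3: one individual.* Let $\iota$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $\mu=\mathbb Ew_\iota$, so that $|\mu|\le2R\varepsilon+R/n$. Define
$$V=(\iota,O_{<\iota}),\qquad O=O_\iota,\qquad U=\frac{R\,(w_\iota-\mu)}{R+|\mu|}.$$
The law of $(V,O)$ depends only on $Q$, which gives (a). Inequality (9) gives (c).

For (b), note that $\mathbb EU=0$, $|U|\le R$ and $|U-u_\iota|\le2|\mu|+R/n\le7R\varepsilon$. Also $\|\alpha-\alpha_{j_l}\|_2\le\varepsilon$. By (8), Lemma 6.3 applies with $\mathcal F=\sigma(V,\theta)$. It gives (b) with tolerance $\sqrt k\,\varepsilon+\kappa(1+7R)\varepsilon$. ∎

#### Proof of Proposition 6.5

We may assume that $\mathbb EL^\nu<\infty$. For $S\subset\{1,\dots,s\}$, let $L_S$ be the density of $\mathcal L(O\mid V,\xi_S)$ with respect to $\mathcal L(O\mid V)$. The $\xi_g$ are independent given $V$, so $L_S$ is obtained from $L$ by integrating out $\xi_{S^c}$. We claim that
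$$\mathbb EL_S^\nu\le1+\frac{|S|}s(\mathbb EL^\nu-1).\tag{10}$$

In case (A) this is an equality, since $L_S=L$ if $\Gamma\in S$ and $L_S=1$ otherwise.

In case (B) we use the subadditivity inequality of Latała and Oleszkiewicz (2000). For $\Phi(x)=x^{1+\nu}$ and a function $f\ge0$ of two independent variables, it states that
$$\mathbb E\Phi(\mathbb E_1f)+\mathbb E\Phi(\mathbb E_2f)\le\mathbb E\Phi(f)+\Phi(\mathbb Ef),$$
where $\mathbb E_i$ integrates out the $i$-th variable. Now $\mathbb EL_S^\nu=\mathbb E_\otimes\Phi(L_S)$, with $O$ independent of $\xi$ under $\mathbb E_\otimes$, and this depends only on $|S|$. Apply the inequality to $L_{S\cup\{g,g'\}}$, conditionally on $(O,\xi_S)$. It shows that $\mathbb EL_S^\nu$ is convex in $|S|$. As $L_\emptyset=1$, (10) follows.

By symmetry, the divergence equals the mean of the logarithm of the mixture's likelihood ratio under $P_{(1,\dots,1)}^{\otimes n}$. Condition on the strata, the outcomes and the covariates $Z_{g,1}$. The conditional mean of the likelihood ratio of $\mathbf m$ is $\prod_iL_{S,i}$, where $S=\{g:m_g=1\}$. At most $q^{s-|S|}$ vectors $\mathbf m$ give the same $S$.

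Use Jensen's inequality, then $(\sum y_S)^\nu\le\sum y_S^\nu$, then Jensen's inequality again. With (10), this gives
$$\begin{aligned}\mathrm{KL}&\le\mathbb E\log\sum_Sq^{-|S|}\prod_iL_{S,i}\le\frac1\nu\log\sum_Sq^{-\nu|S|}(\mathbb EL_S^\nu)^n\\&\le\frac s\nu\log\Big(1+q^{-\nu}e^{(n/s)(\mathbb EL^\nu-1)}\Big).\end{aligned}$$
Finally, $\log(1+y)\le y$. ∎

#### Proof of Proposition 6.6

By Lemma 6.2 and the compactness of $\mathcal A$, it suffices to prove the following for fixed $k$. If $(\rho_r,\varepsilon_r)$-confusable tuples $(\alpha_l^r)_{l\le k}$ converge to $(\alpha_l)_{l\le k}$, then the limit is $(\rho,0)$-confusable.

Let $\Xi$ be the compact space of probability measures on $[-R,R]\times\mathcal G$. For $\mu\in\Xi$, let $T(\alpha,\mu)$ be the law of $(U,O)$ when $(U,G)\sim\mu$ and $O\sim K_{\alpha,U,G}$. The map $T$ is weakly continuous by Proposition 6.1.

For the $r$-th tuple, (a) allows us to use a single variable $V$ for all $l$. Consider the random measures $\mu_l^r=\mathcal L(U_l,G_l\mid V)$ and $P_l^r=\mathcal L(U_l,O_l\mid V)$. Almost surely, the $P_l^r$ have the same second marginal. Moreover,
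$$\mathbb Eh^2\big(P_l^r,T(\alpha_l^r,\mu_l^r)\big)\le\varepsilon_r^2 .$$
Along a subsequence, $(\mu_l^r)_l$ converges in law to a random element $(\mu_l)_l$ of $\Xi^k$. By Slutsky's lemma, $(P_l^r)_l$ converges in law to $(T(\alpha_l,\mu_l))_l$.

Equality of marginals is a closed condition. The mean of $U$ is a bounded continuous functional, and mutual information is nonnegative and weakly lower semicontinuous. By the portmanteau theorem, the limit laws have a common second marginal almost surely. Their $U$-means have expectation zero, and their expected information is at most $\rho$.

Take $V=(\mu_l)_l$. Given $V$, draw $(U_l,G_l)$ from $\mu_l$ and $O_l$ from $K_{\alpha_l,U_l,G_l}$. Lemma 6.3 with $\varepsilon=\eta=0$ replaces $G_l$ by a function of $(V,U_l)$. ∎

## Appendix A. Proofs of the applications

For survival data we write $O=(X,\Delta)$, where $\Delta$ is the event indicator.

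### A.1 Proof of Theorem 5.1

*Part (i).* We may assume that $\rho,\varepsilon\le1$. Keeping only the first event preserves confusability, so take $\bar N=1$.

For a mixture $P$ of laws $K_{\alpha,u,G}$, let $S_P(t)=P(X\ge t)$. Let $f_P$ be the subdensity of the uncensored times, and put $\lambda_P=f_P/S_P$. Both $f_P$ and $S_P$ are bounded above and below on $[0,\tau]$. Therefore
$$\|S_P-S_{P'}\|_\infty+\|\log\lambda_P-\log\lambda_{P'}\|_2\le Ch(P,P').\tag{11}$$

Take a confusable tuple and fix $l$. Write $K_U=K_{\alpha_l,U,G_l}$, $\bar K=\mathbb E[K_U\mid V]$ and $\psi_l=\mathbb E\log\lambda_{\bar K}$. By convexity, $\mathbb Eh^2(\bar K,\mathcal L(O\mid V))\le\varepsilon^2$. So (a) and (11) give
$$\|\psi_l-\psi_1\|_2\le C\varepsilon.\tag{12}$$

Let $d^2=\mathbb E[h^2(K_U,\bar K)\mid V]$. The triangle inequality through $\mathcal L(O\mid V,U)$ and $\mathcal L(O\mid V)$ gives $\mathbb Ed^2\le3\rho+6\varepsilon^2$. Put
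$$W=U-\mathbb E[U\mid V],\qquad\sigma^2=\mathbb E[W^2\mid V],\qquad r_t=S_{K_U}(t)/S_{\bar K}(t).$$
Since $\log\lambda_{K_U}=\log\alpha_l+U$, (11) yields $\sigma^2+\mathbb E[(r_t-1)^2\mid V]\le Cd^2$. Using $\mathbb EU=0$, we also have
$$\psi_l(t)=\log\alpha_l(t)+\mathbb E\log\mathbb E[e^Wr_t\mid V],\tag{13}$$
$$\mathbb E[e^Wr_t\mid V]=1+\mathbb E[W(r_t-1)\mid V]+\mathbb E[(e^W-1-W)r_t\mid V].\tag{14}$$
The quantity (14) is at least $e^{-2R}$, and it equals $1+O(d^2)$ by the Cauchy–Schwarz inequality. Hence $\|\psi_l-\log\alpha_l\|_\infty\le C(\rho+\varepsilon^2)$. Together with (12), this proves (i).

*Part (iii), upper bound.* Now $S_{K_u}(t)=\exp(-\Lambda_l(t)e^u)$. So $r_t=1+O(R)$, and as a function of $U$ it has derivative $-\Lambda_l(t)+O(R)$. Put $v_l=\mathbb E\sigma^2\le C(\rho+\varepsilon^2)$. Then (13) and (14) give
$$\psi_l=\log\alpha_l-v_l(\Lambda_l-\tfrac12)+O(Rv_l).\tag{15}$$

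To bound $v_l$, let $M=\Delta-\Lambda_l(X)$ and $F_l=1-e^{-\Lambda_l(\tau)}$. Under $K_u$, the mean of $M$ is $(1-e^{-u})(1-e^{-\Lambda_l(\tau)e^u})$, whose derivative is $F_l+O(R)$. The second moment of $M$ is $F_l+O(R)$. The Donsker–Varadhan inequality and $\log y\le y-1$ give
$$\rho\ge\mathbb E[WM]-\big(\mathbb E_\otimes e^{WM}-1\big)\ge v_lF_l-\tfrac12v_lF_l-C(Rv_l+\varepsilon).$$
Here we used $\mathbb E_\otimes[WM]=0$ and $|WM|\le CR$. Replacing $\mathcal L(O\mid V,U)$ by $K_U$ costs $O(\varepsilon)$.

Let $\eta=R\rho+\rho^2+\varepsilon$. By (i), we may replace $\Lambda_l$ and $F_l$ by $\Lambda_1$ and $F_1$ at cost $O(\eta)$. Thus $0\le v_l\le2\rho/F_1+C\eta$. Exponentiating (15) and using (12),
$$\big\|\alpha_l-\alpha_1-(v_l-v_1)\,\alpha_1(\Lambda_1-\tfrac12)\big\|_2\le C\eta .$$
So the tuple lies within $C\eta$ of a segment of length at most $2c_*\rho$. Hence $\omega(\rho,\varepsilon)\le c_*\rho+C\eta$. Apply Theorem 4.1 with equal radii and with $k_n\to\infty$ such that $\sqrt{k_n}\,\varepsilon_n=o(\rho_n)$.

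*Lower bounds.* Let $\alpha$ satisfy the constraints defining $\mathcal A_\gamma$ strictly. Such functions are dense in $\mathcal A_\gamma$. Take $V$ constant, $C^*=\tau$, and $U=\pm\sigma$ with equal probabilities, where $\sigma\le R$. The marginal hazard is
$$\tilde\alpha=\alpha\,\frac{\mathbb E[e^U\exp(-\Lambda e^U)]}{\mathbb E\exp(-\Lambda e^U)}=\alpha\,\big\{1+\sigma^2(\tfrac12-\Lambda)+O(\sigma^4)\big\}.$$
The ratio is a smooth function of $(\sigma,\Lambda)$. So $\tilde\alpha\to\alpha$ in Hölder norm, and $\tilde\alpha\in\mathcal A_\gamma$ for small $\sigma$.

The score of $K_u$ at $u=0$ is $M$, with variance $F=1-e^{-\Lambda(\tau)}$. Hence $I(U;O)=\sigma^2F/2+O(\sigma^3)$. The pair $(\alpha,\tilde\alpha)$ is confusable with this budget and $\varepsilon=0$, using $U=0$ for $\tilde\alpha$. Its radius is equivalent to $I(U;O)\,\|\alpha(\Lambda-\frac12)\|_2/F$ as $\sigma\to0$.

This proves (ii), since $\omega$ is monotone. For (iii), choose $\sigma$ so that $I(U;O)=(1-\delta_n)\rho_n$, which is possible because $\rho_n\ll R_n^2$. Apply Theorem 4.2 and take the supremum over $\alpha$. ∎

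### A.2 Proof of Theorem 5.2

Let $f_\alpha(o\mid u)=(\alpha(X)e^u)^\Delta\exp(-\Lambda(X)e^u)$ be the density of the outcome. It is at most $C(1+e^u)$, and its mixtures over $\mathcal N(0,\sigma^2)$, $\sigma\le R$, are bounded below. Let $\mathcal I(\alpha,\sigma)$ be $I(U;O)$ for $U\sim\mathcal N(0,\sigma^2)$. By dominated convergence, $\mathcal I$ is continuous, and $(\mathbb EL^\nu-1)/\nu\to\mathcal I$ as $\nu\to0$.

*Lower bound.* Take a tuple admissible for $\omega_G(\rho')$, and let $\rho'<\rho''<\rho$. Fix $\nu$ such that $\mathbb EL^\nu-1\le\nu\rho''$ for all its members. Apply Proposition 6.5, case (B), with $q=\lfloor p/s\rfloor$ and regression coefficients $\sigma_l/\sqrt s$. The reference law is the same for all $l$. The divergence is at most
$$\frac s\nu\,(2s)^\nu p^{-\nu(1-\rho''/\rho_n)}\to0 .$$
Conclude as in Step 4 of the proof of Theorem 4.2.

*Upper bound, first sample.* Maximize the likelihood of the first $n-\lceil\sqrt n\rceil$ individuals over a finite set of candidates $(\alpha,b)$. This set is the product of an $o(1)$-net of $\mathcal A$ and a $1/n$-net of the admissible $\beta$. It can be chosen with at most $e^{n\rho+o(n)}$ elements. Let $\check\beta$ be the selected regression vector.

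Let $\bar f$ be the true marginal density of $O$. For a candidate, put
$$L_{\alpha,b}=f_\alpha(O\mid b^TZ)/\bar f(O),\qquad e_b=b/|b|_2,\qquad x_b=e_b^T\beta_0,$$
where $e_0$ is any unit vector. Replacing $\beta_0$ by $\beta_0-x_be_b$ makes $f_{\alpha_0}(o\mid\beta_0^TZ)$ independent of $b^TZ$. It changes this variable by at most $C|x_b|$ in $\mathbb L^2$, uniformly in $o$. Therefore
$$\mathbb EL_{\alpha,b}=\int\frac{\mathbb E[f_\alpha(o\mid b^TZ)f_{\alpha_0}(o\mid\beta_0^TZ)]}{\bar f(o)}\,do\le1+C_1|x_b|.$$

By Markov's inequality and a union bound, with probability tending to one all candidates satisfy
$$\sum_i\log L_{\alpha,b,i}\le n\big(\rho+C_1|x_b|+o(1)\big).$$
For the candidate nearest to the truth, $\log L_{\alpha,b}$ has bounded variance and mean $\mathcal I(\alpha_0,|\beta_0|_2)+o(1)$. Hence, uniformly over the model,
$$\mathcal I(\alpha_0,|\beta_0|_2)\le\rho+C_1|x_{\check\beta}|+o_P(1).\tag{16}$$

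*Second sample.* For $|x|\le\sigma\le R$, let $P_{\alpha,\sigma,x}$ be the law of $(V,O)$ when $V\sim\mathcal N(0,1)$, $U\mid V\sim\mathcal N(xV,\sigma^2-x^2)$ and $O$ has density $f_\alpha(\cdot\mid U)$. This is a weakly continuous family with a compact parameter set.

Given the first sample, the remaining pairs $(e_{\check\beta}^TZ_i,O_i)$ are i.i.d. with law $P_{\alpha_0,|\beta_0|_2,x_{\check\beta}}$. The family is tight, so their empirical law $\hat P$ is uniformly consistent in the bounded Lipschitz metric $d$.

Let $\eta_n\to0$ slowly. Let $\hat A$ consist of the net points $\alpha$ for which some $(\sigma,x)$ satisfies
$$d(P_{\alpha,\sigma,x},\hat P)\le\eta_n,\qquad\mathcal I(\alpha,\sigma)\le\rho+C_1|x|+\eta_n.$$
By (16), $\hat A$ contains the net point nearest to $\alpha_0$ with probability tending to one. We estimate $\Psi(\alpha_0)$ by the centre of $\Psi(\hat A)$, or by a fixed point if $\hat A$ is empty.

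It remains to show that $\operatorname{rad}\Psi(\hat A)\le\omega_G(\rho)+o(1)$ for all values of $\hat P$. By Lemma 6.2 it suffices to consider limits of $k$-tuples from such sets. In the limit, the laws $P_{\alpha_l,\sigma_l,x_l}$ coincide and $\mathcal I(\alpha_l,\sigma_l)\le\rho+C_1|x_l|$.

If all $x_l=0$, the radius is at most $\omega_G(\rho)$. Otherwise $V$ and $O$ are dependent, so no $x_l$ is zero. The argument of Elbers and Ridder (1982) then shows that the $\alpha_l$ coincide, as follows. The survival function given $V=v$ is
$$S(t\mid v)=\mathbb E\exp(-e^{xv}\Lambda(t)W),$$
with $W$ log-normal of median one. Monotonicity in $v$ determines the sign of $x$. The relation $\log(1-S(t\mid v))\sim xv$ as $xv\to-\infty$ then determines $x$. Varying $v$ gives the Laplace transform of $\Lambda(t)W$, and hence its median $\Lambda(t)$. ∎

### A.3 Proof of Theorem 5.3

Constants may depend on $A$. The hypotheses imply that $\log p\gg\log n$ and $n\rho_n^2\gg\log n$. The logarithms of the survival times are
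$$y_i=-\log b-\beta_0^TZ_i/a+\zeta_i/a,$$
where $\zeta_i$ has density $e^{-g}$, with $g(x)=e^x-x$. Note that $\mathbb Ee^{g(\zeta)/2}<\infty$ and $g_0:=\mathbb Eg(\zeta)=1.577\ldots$ Fix $\delta\in(0,1)$.

*Upper bound.* Condition on the design. Choose $\eta=C\sqrt{\log(n)/n}=o(\rho_n)$ so that, by Bernstein's inequality, the event
$$\mathcal T=\Big\{\Big|\frac1n\sum_ig(\zeta_i)-g_0\Big|\le\eta\Big\}$$
has probability at least $1-2/n$.

The set $D=\{x\in\mathbb R^n:\sum_ig(x_i)\le n(g_0+\eta)\}$ is convex and has volume at most $e^{n(g_0+\eta)}$. For large $n$, $[-\frac12,\frac12]^n\subset D\subset[-2n,2n]^n$. Let $E_S$ be the span of the constant vector and the design columns in $S$. Define
$$\hat\sigma=\inf\{t>0:\ y\in tD+E_S\text{ for some }|S|=s\}.$$
By scaling we may take $a=1$. On $\mathcal T$ we have $\hat\sigma\le1$.

Suppose that $\mathcal T$ holds and $\hat\sigma<t\le1$. Then $y\in v+tD$ for some $S$ and some $v\in E_S$ within sup-distance $4n$ of the deterministic vector $y-\zeta$. For each $S$, these $v$ have a $t/(2n)$-net with at most $(33n^2/t)^{s+1}$ points. So $y\in v'+t(1+1/n)D$ for some net point $v'$. On $\mathcal T$ the density of $y$ is at most $e^{-n(g_0-\eta)}$. Hence
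$$\mathbb P(\hat\sigma<t,\ \mathcal T)\le p^s(33n^2/t)^{s+1}\,t^n\,e^{2n\eta+1}.$$
For $t=e^{-(1+\delta)\rho_n}$ this equals $e^{-(\delta+o(1))n\rho_n}$, which is at most $1/n$ for large $n$.

Estimate $\log a$ by $-\log\hat\sigma-\rho_n/2$, truncated to $[-A,A]$. Its risk is at most $(\frac12+\delta)^2\rho_n^2+C/n$.

*Lower bound.* Let $r=(1-\delta)\rho_n$ and $c=e^{-r}$. Let $W$ be positive stable, with $\mathbb Ee^{-xW}=\exp(-x^c)$. This frailty turns the baseline with $a=b=1$ into a marginal Weibull law of shape $c$ (Hougaard, 1986). The variable $U=\log W$ is infinitely divisible (Shanbhag and Sreehari, 1977). So case (B) of Proposition 6.5 applies, with i.i.d. covariates and $q=\lfloor p/s\rfloor$. The reference law is the model with $\beta_0=0$ and shape $c$.

Both $\zeta=y+U$ and $\zeta'=cy$ have density $e^{-g}$, and
$$\log L=r+g(\zeta')-g(\zeta).$$
The last difference is centred. By the Cauchy–Schwarz inequality, its absolute value has a uniformly bounded exponential moment of order $1/4$. Hence $\mathbb EL^\nu-1\le\nu r+C\nu^2$ for $\nu\le1/8$.

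Take $\nu=c_0\delta\rho_n$ with $c_0$ small, so that $\mathbb EL^\nu-1\le\nu(1-\delta/2)\rho_n$. The divergence is at most $(s/\nu)(2s)^\nu p^{-\nu\delta/2}$. This tends to zero because $\rho_n\log p\gg\log n$. So the shapes $1$ and $e^{-r}$ are asymptotically indistinguishable, and the risk is at least $(1-o(1))r^2/4$. Letting $\delta\to0$ completes the proof. ∎

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cox, D. R. (1972). Regression models and life-tables. *J. R. Stat. Soc. B* 34.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inform. Theory* 59.

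Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Rev. Econom. Stud.* 49.

Fang, E. X., Ning, Y. and Liu, H. (2017). Testing and confidence intervals for high dimensional proportional hazards models. *J. R. Stat. Soc. B* 79.

Guilloux, A., Lemler, S. and Taupin, M.-L. (2016a). Adaptive estimation of the baseline hazard function in the Cox model by model selection, with high-dimensional covariates. *J. Statist. Plann. Inference* 171. arXiv:1503.00226.

Guilloux, A., Lemler, S. and Taupin, M.-L. (2016b). Adaptive kernel estimation of the baseline function in the Cox model with high-dimensional covariates. *J. Multivariate Anal.* 148.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39.

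Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inform. Theory* 52.

Hougaard, P. (1986). Survival models for heterogeneous populations derived from stable distributions. *Biometrika* 73.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* 41.

Joseph, A. and Barron, A. R. (2012). Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Trans. Inform. Theory* 58.

Latała, R. and Oleszkiewicz, K. (2000). Between Sobolev and Poincaré. *Lecture Notes in Math.* 1745.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

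Shanbhag, D. N. and Sreehari, M. (1977). On certain self-decomposable distributions. *Z. Wahrsch. Verw. Gebiete* 38.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

Tibshirani, R. (1997). The lasso method for variable selection in the Cox model. *Stat. Med.* 16.

Tyagi, H. and Watanabe, S. (2020). Strong converse using change of measure arguments. *IEEE Trans. Inform. Theory* 66.

Vaupel, J. W., Manton, K. G. and Stallard, E. (1979). The impact of heterogeneity in individual frailty on the dynamics of mortality. *Demography* 16.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* 6.

Wang, M.-C., Qin, J. and Chiang, C.-T. (2001). Analyzing recurrent event data with informative censoring. *J. Amer. Statist. Assoc.* 96.

Weinberger, N. and Merhav, N. (2017). Channel detection in coded communication. *IEEE Trans. Inform. Theory* 63.

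Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
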